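# What Survives Data Smashing: A Conservation Law and a Central Limit Theorem for Colliding Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data smashing compares symbol streams by colliding them. Symbols are erased by a fixed rule, and streams from a common source are supposed to leave only flat white noise. For sources with memory, a residue can remain. We ask what happens when the residues are collided with one another repeatedly. On a binary alphabet exactly one number survives: collisions conserve the integrated autocorrelation time $\tau$. Under an integrability condition met by every probabilistic finite state automaton, the stream converges to the symmetric Markov chain that changes symbol with probability $1/(1+\tau)$. These chains are the Gaussians of data smashing. For positive synchronizable automata we obtain the sharp rate $2^{-n}$ after $n$ rounds, with an explicit leading correction. The integrability condition cannot be dropped, since there is also a non-Markov fixed point built on the Cauchy law. On $k\ge3$ symbols nothing survives: every positive aperiodic automaton is driven to white noise at the sharp rate $\big((k-2)!/k^{k-2}\big)^n$. On no alphabet does a finite number of collisions suffice for all sources.

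## I. Motivation & Contribution

Chattopadhyay and Lipson [1] proposed comparing data streams by an analogue of particle collisions. Their hidden models are probabilistic finite state automata (PFSA). Those with positive emission probabilities form an Abelian group whose zero is flat white noise (FWN). Three memoryless erasure rules, called copy, inversion and summation, are meant to carry out the group operations on the streams themselves.

For a physical collision rule, the first questions are what it conserves and what equilibrium it produces. We ask these questions of the erasure rules. If one collision always gave FWN, the answers would be trivial. We show that it does not, and that the rules have a limit theory of their own, in which the binary alphabet is exceptional.

Sections II–IV describe the results and what they imply for the original circuit. Section V proves the conservation law and the limit theorem. Section VI describes how collisions act on hidden models, and Section VII derives the sharp rates. Section VIII constructs a heavy-tailed fixed point, and Section IX concludes.

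## II. Repeated Collisions

Let the alphabet $\Sigma$ have $k\ge2$ symbols. To *collide* a source $X$ with itself, read $k$ independent streams from it in lockstep. Whenever the $k$ current symbols are all different, write the first one. Call the resulting source $\mathcal SX$.

The last $k-1$ streams single out a missing symbol, as in the inversion rule of [1]. The first stream is then matched against that symbol, as in the summation rule. The lemma "Stream Summation to FWN" in [1, Sec. IX-C] asserts that $\mathcal SX$ is FWN for every PFSA.

This holds for memoryless sources, but it fails in general. Take the symmetric chain on $\{+1,-1\}$ that changes symbol with probability $p$. Just after an output $+1$, the two copies are at $(+1,-1)$. With probability $p^2$ both change, and the next output is $-1$. With probability $2p(1-p)$ exactly one changes, so that the copies agree and the next output is fair by symmetry. The output therefore changes symbol with probability
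$$p^2+p(1-p)=p.$$
The chain passes through the collision unchanged.

We study the iterates $\mathcal S^nX$, in which each round collides independent outputs of the previous round.

## III. Key Insight: The Conserved Autocorrelation Time

For $\pm1$-valued streams, a collision lists the nonzero terms of $(X_t-\tilde X_t)/2$. Erasing zeros does not alter a running sum. The operation therefore averages two walks and changes their clock, and these two effects cancel in the *integrated autocorrelation time*
$$\tau(X)=\lim_{N\to\infty}\frac{\operatorname{Var}(X_1+\dots+X_N)}{N\operatorname{Var}X_0}.$$
The predictable part of the future walk is averaged in the same way. After $n$ rounds, and given the current symbol, it is a mean of $2^n$ independent terms. By the law of large numbers it becomes a function of the current symbol alone, which forces the Markov property.

Write $M_\tau$ for the stationary symmetric binary chain that changes symbol with probability $1/(1+\tau)$. Its lag-one correlation is
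$$\rho=\frac{\tau-1}{\tau+1},$$
and $M_1$ is FWN. Table I summarizes the results.

**Table I. Outcome of $n$ rounds of collisions**

| Alphabet | Source | Behaviour of $\mathcal S^nX$ | Proved in |
|---|---|---|---|
| $k=2$ | any PFSA, or any source with summable strong mixing coefficients | converges to $M_{\tau(X)}$ | Props. 1, 2 |
| $k=2$ | positive PFSA with a reset word | error $O(2^{-n})$, sharp | Prop. 5 |
| $k=2$ | a certain heavy-tailed source | fixed, and not Markov | Prop. 6 |
| $k\ge3$ | positive aperiodic PFSA | converges to FWN with error $O\big(((k-2)!/k^{k-2})^n\big)$, sharp | Prop. 4 |

### A. Contrast with Earlier Work

The group structure comes from [2], where annihilators are built from a known model. The effect of random deletion on a PFSA is computed in [1], [3]. The successor method [4] replaces collisions by likelihoods. To our knowledge, the invariants and limits of the erasure rules have not been studied.

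The binary collision is von Neumann's unbiasing rule [5] applied across two streams. Peres [6] iterates that rule on the information it discards from one stream, and [7]–[9] extract random bits from sources with memory. Those works design procedures to remove dependence. We determine which dependence the unmodified rule preserves.

Our tools are classical. We use Gordin's martingale decomposition [10], the restriction of Green functions to a chain watched on a subset [11], and the orthogonal decomposition of product spaces [12], [13]. Treating a tree of collisions as a central limit problem goes back to McKean's work on Kac's model of a gas [14].

### B. Limitations & Assumptions

The results concern laws of infinite streams. Since $n$ rounds consume $k^n$ independent inputs, we do not propose iteration as a practical algorithm. We do not dispute the classification experiments of [1], which do not require exact annihilation. We do not classify all heavy-tailed fixed points, and we do not claim that the one constructed here is ergodic.

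## IV. Application Examples

**The original binary circuit.** Consider independent zero-mean binary PFSA sources with autocorrelation times $\tau_1,\tau_2$. The copy rule of [1] is summation with FWN, and binary inversion changes the sign of a copy. By Proposition 1, summing the first stream with the inverse of the second gives
$$\tau_{\rm out}=\frac{2\tau_1+\tau_2+1}{4}.$$
If the first stream is also copied beforehand, the value is $(\tau_1+\tau_2+2)/4$. In both versions the two autocorrelation times enter with the same sign, so equal memories do not cancel.

For symmetric Markov inputs the output is exactly $M_{\tau_{\rm out}}$ (Corollary 1). Its distance from FWN in the metric $\Theta$ of [1] is $|\rho_{\rm out}|/4$. In the first version, two streams from $M_9$ leave $M_7$. This residue is at distance $0.1875$ from FWN, against $0.2$ for the source itself. The different sources $M_{1/2}$ and $M_2$ leave exact FWN.

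**Memory moves to lag one.** Let $X_t$ equal $X_{t-2}$ with probability $(1+\alpha)/2$, independently of the past, where $0<|\alpha|<1$. Neighbouring symbols are independent, and $\tau=(1+\alpha)/(1-\alpha)$. Proposition 5 applies with $\rho=\alpha$ and $b=\alpha/(1-\alpha)^2$. After $n$ rounds, neighbouring symbols have correlation
$$\alpha(1-2^{-n})+o(2^{-n}).$$
Thus collisions can create correlation at a lag where the source had none.

## V. Stochastic Processes & Correctors

**Definition 1 (Sources & Gates).** A *source* is a two-sided stationary $\Sigma$-valued process in which every symbol has positive probability. We identify sources with the same law. A *gate* with $\ell$ inputs is a set $D\subseteq\Sigma^\ell$ together with an onto map $\varphi:D\to\Sigma$.

Given independent input sources, condition on their tuple of symbols lying in $D$ at time $0$. Let $\dots<t_{-1}<t_0=0<t_1<\dots$ be the times at which it lies in $D$. The *output* is $Z_j=\varphi(X^1_{t_j},\dots,X^\ell_{t_j})$.

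The times $t_j$ exist by Poincaré recurrence. The output is stationary because induced transformations preserve the conditional measure. If the inputs are jointly ergodic, its law gives the almost sure word frequencies of the stream actually written. This will be the case at every round in Section VII.

**Definition 2 (Stream Operations).** *Summation* $X\boxplus Y$ is the gate that accepts two equal symbols and writes their value. *Copy* is summation with an independent FWN source $W$. The *collision* $\mathcal SX$ is the gate of Section II applied to $k$ independent realizations of $X$.

Binary sources take values $\pm1$. For these we put $X\ominus Y=X\boxplus(-Y)$, where $-Y$ has the signs changed. Thus $\mathcal SX=X\ominus\tilde X$, with $\tilde X$ an independent realization of $X$.

**Notation.** Ornstein's distance [15] is
$$\bar d(X,Y)=\lim_{N\to\infty}\frac1N\min E\,\#\{1\le t\le N:X_t\ne Y_t\},$$
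where the minimum is over couplings. The laws of words of length $L$ differ by at most $L\bar d$ in total variation.

**Lemma 1 (Coupling).** Let $Z$ be a binary source, let $0<\tau<\infty$, and put $\epsilon=E\big|E[Z_1\mid Z_{\le0}]-\rho Z_0\big|$. Then
$$\bar d(Z,M_\tau)\le\frac{\epsilon}{2(1-|\rho|)}.$$

*Proof.* Generate $Z$ and $M=M_\tau$ forward in time, coupling their next-symbol laws maximally. Then
$$\Pr(Z_{t+1}\ne M_{t+1})=\tfrac12E\big|E[Z_{t+1}\mid Z_{\le t}]-\rho M_t\big|\le\tfrac\epsilon2+|\rho|\Pr(Z_t\ne M_t).$$
Iterating gives the bound. ∎

**Definition 3 (Regular Source).** A binary source with mean $m$ is *regular* if there is an integrable process $\xi$, jointly stationary with $X$, such that
$$E[X_{t+1}-m+\xi_{t+1}\mid\mathcal F_t]=\xi_t.\tag{1}$$
Here $\mathcal F_t$ is generated by $(X_s,\xi_s)_{s\le t}$. We call $\xi$ a *corrector*. After adding a constant to it, we can and do write
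$$\xi_t=\kappa X_t+\eta_t,\qquad E[\eta_t\mid X_t]=0.\tag{2}$$

This is the $L^1$ form of Gordin's decomposition. One may take $\xi_0=\sum_{t\ge1}E[X_t-m\mid X_{\le0}]$ whenever the series converges in $L^1$, as it does when the strong mixing coefficients are summable. A function of a finite irreducible Markov chain has a bounded corrector, obtained by solving Poisson's equation. This covers every strongly connected PFSA.

**Lemma 2 (Autocorrelation Time).** For a regular source, $\tau(X)$ exists and equals $1+2\kappa$. In particular $\kappa\ge-1/2$ and $\rho=\kappa/(1+\kappa)$.

*Proof.* Iterating (1) gives
$$\kappa\operatorname{Var}X_0=\sum_{t=1}^L\operatorname{Cov}(X_0,X_t)+E[(X_0-m)\xi_L].$$
Average over $L=0,\dots,N-1$. The first term on the right becomes
$$\tfrac12\Big(\tfrac1N\operatorname{Var}(X_1+\dots+X_N)-\operatorname{Var}X_0\Big).$$
By the ergodic theorem, the second tends to $E\big[(X_0-m)E[\xi_0\mid\mathcal I]\big]$, where $\mathcal I$ is the invariant $\sigma$-field.

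Now $\sum_{t=1}^N(X_t-m)+\xi_N-\xi_0$ is a martingale with stationary integrable increments, and so is $o(N)$ in $L^1$. Hence $E[X_0-m\mid\mathcal I]=0$, and the second limit vanishes. ∎

**Proposition 1 (Conservation Law).** Let $X,Y$ be independent regular sources with the same mean. Then $Z=X\ominus Y$ is regular, has mean zero, and
$$\tau(Z)=\frac{\tau(X)+\tau(Y)}2.$$
It has a corrector for which $\eta^Z_0=(\eta^X_0-\eta^Y_0)/2$.

*Proof.* The pairs $(1,-1)$ and $(-1,1)$ are equally likely, so $EZ_0=0$. Put
$$U_t=\tfrac12(X_t-Y_t),\qquad \omega_t=\tfrac12(\xi^X_t-\xi^Y_t).$$
Since the means cancel, $\sum_{t=1}^LU_t+\omega_L$ is a martingale for the joint filtration.

Let $D_t=\{U_t\ne0\}$, and let $T$ be the first $t\ge1$ at which $D_t$ occurs. Stopping at $\min(T,L)$ gives, on $D_0$,
$$\omega_0=E\big[(U_T+\omega_T)1_{T\le L}+\omega_L1_{T>L}\mid\mathcal F_0\big].$$
Given $D_0$, the variable $\omega_T$ has the law of $\omega_0$, so it is integrable. By stationarity,
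$$E[|\omega_L|;D_0,\,T>L]=E[|\omega_0|;D_{-L}\cap D_{-L+1}^c\cap\dots\cap D_0^c].$$
The events on the right are disjoint as $L$ varies, so this tends to zero. Hence $\omega_0=E[U_T+\omega_T\mid\mathcal F_0]$ on $D_0$. Therefore $\xi^Z_j=\omega_{t_j}$ is a corrector for $Z_j=U_{t_j}$.

On $D_0$ we have $X_0=Z_0=-Y_0$, and so
$$\xi^Z_0=\tfrac12(\kappa_X+\kappa_Y)Z_0+\tfrac12(\eta^X_0-\eta^Y_0).$$
Conditioning on $Z_0=a$ means conditioning separately on $X_0=a$ and on $Y_0=-a$. Under this conditioning $\eta_0^X$ and $\eta_0^Y$ are independent and centred. The display is therefore the decomposition (2), and Lemma 2 completes the proof. ∎

**Proposition 2 (Central Limit Theorem).** Let $X$ be regular and $\tau=\tau(X)$. Then all word probabilities of $\mathcal S^nX$ converge to those of $M_\tau$. If $\tau>0$, then $\bar d(\mathcal S^nX,M_\tau)\to0$. If in addition the corrector is square integrable, this distance is $O(2^{-n/2})$.

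*Proof.* For any regular source $Z$ of mean zero, (1) and (2) give
$$(1+\kappa)\big(E[Z_1\mid\mathcal F_0]-\rho Z_0\big)=\eta_0-E[\eta_1\mid\mathcal F_0].$$
Consequently
$$E\big|E[Z_1\mid Z_{\le0}]-\rho Z_0\big|\le\frac{2E|\eta_0|}{1+\kappa}.\tag{3}$$

Take $Z=\mathcal S^nX$ with $n\ge1$. By Proposition 1, $\kappa$ does not depend on $n$. Let $\eta^+,\eta^-$ be independent, with the laws of $\eta^X_0$ given $X_0=1$ and given $X_0=-1$. Let $\Delta_1,\Delta_2,\dots$ be independent copies of $\eta^+-\eta^-$, which is integrable and centred.

Use the last paragraph of the preceding proof inductively. Given $Z_0=a$, the variable $\eta^Z_0$ has the law of
$$a\,2^{-n}\sum_{i=1}^{2^{n-1}}\Delta_i.$$
This tends to zero in $L^1$ by the law of large numbers. In the square integrable case its norm is $O(2^{-n/2})$.

For $\tau>0$, apply (3) and Lemma 1. For $\tau=0$ we have $\rho=-1$, and (3) gives $\Pr(Z_0=Z_1)\to0$. Since $Z_0$ is fair, the word probabilities converge to those of the alternating chain $M_0$. ∎

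**Corollary 1 (Fixed Points).** We have $M_\tau\ominus M_{\tau'}=M_{(\tau+\tau')/2}$. The regular solutions of $\mathcal SX=X$ are exactly the chains $M_\tau$ with $0\le\tau<\infty$.

*Proof.* The chain $M_\tau$ has the corrector $\kappa X_t$, for which $\eta=0$. Proposition 1 preserves $\eta=0$, and (3) then identifies the output. Proposition 2 excludes other regular fixed points. ∎

**Remark.** A positive PFSA has $\tau>0$. Otherwise the martingale in Lemma 2 would have increments of variance zero, and the centred partial sums would be bounded. This is impossible when arbitrarily long runs occur.

## VI. Stream Operations on Hidden Models

We now allow any alphabet.

**Definition 4 (Hidden Model).** A *hidden model* for $X$ is a stationary irreducible finite Markov chain $(s_t)$ with a labelling $z$ such that $X_t=z(s_t)$. Let $\mathcal H$ be the space of mean-zero real functions of the state, with the stationary $L^2$ norm. Let $P$ be the transition operator. On $\mathcal H$ define
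$$R=P(I-P)^{-1},\qquad\lambda=\|P\|.$$
Thus $Rf$ is the unique mean-zero solution of $F=P(f+F)$. Let $\mathcal K\subseteq\mathcal H$ consist of the functions with zero conditional mean given the symbol, and let $\Pi$ be the orthogonal projection onto $\mathcal K$.

For a PFSA, $s_t$ is the pair formed by the automaton state and the symbol it emits.

Suppose the inputs of a gate have aperiodic hidden models. Their product chain is then irreducible, and we write $\mathbf P,\mathbf R$ for its operators. Regard $D$ as a set of product states, and let $\delta$ be its probability. The product chain watched on $D$ is a hidden model for the output. We mark its objects with primes.

**Lemma 3 (Gates Compress $R$).** For $f\in\mathcal H'$, let $Jf$ equal $\delta^{-1/2}f$ on $D$ and zero elsewhere. Then $J$ is an isometry, and
$$R'=J^*\mathbf RJ.$$

*Proof.* The isometry is clear, and $J^*F=\delta^{1/2}\big(F|_D-E[F\mid D]\big)$. The function $F=\delta^{1/2}\mathbf RJf$ satisfies $F=\mathbf P(f1_D+F)$. Stopping at the first return to $D$ gives $F|_D=P'(f+F|_D)$. Hence $R'f$ is $F|_D$ minus its mean. ∎

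The mean-zero functions on the product decompose orthogonally as
$$\bigoplus_{\emptyset\ne A\subseteq\{1,\dots,\ell\}}\ \bigotimes_{i\in A}\mathcal H_i,$$
and $\mathbf P$ acts on each summand as $\bigotimes_{i\in A}P_i$. Split $J=J_1+J_2$, where $J_1$ collects the summands with $|A|=1$. These are the additive functions. Then
$$\langle g,R'f\rangle=\langle J_1g,\mathbf RJ_1f\rangle+\langle J_2g,\mathbf RJ_2f\rangle.\tag{4}$$

Call a hidden model *persistent* if $P$ is self-adjoint and positive definite on $\mathcal H$. An example is the positive PFSA that repeats its last symbol with probability $\alpha\in(0,1)$ and otherwise draws a uniform symbol. With the symbol as its state, it has $P=\alpha I$.

**Proposition 3 (No Finite Circuit Suffices).** Feed independent persistent sources into any finite tree of gates and copy operations. The output is persistent, and so it is not FWN.

*Proof.* Since $P=R(I+R)^{-1}$, persistence is equivalent to $R$ being self-adjoint and positive definite. The decomposition above shows that products of persistent models are persistent. By Lemma 3, gates preserve persistence.

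For a copy, the watched states can be identified with the original ones, and the conditional mean of $Jf$ given the source state is $f/\sqrt k$. The operator $\mathbf R$ vanishes on the summands involving the noise. Hence $R'=R/k$, which is equivalent to the pseudo-copy formula of [1] with $\gamma=1/k$.

Finally, a persistent output has $E[f(Z_0)f(Z_1)]>0$ for every nonzero centred $f$, whereas FWN gives zero. ∎

For sources that are not reversible we need a substitute for positivity.

**Definition 5 (Memory Coefficients).** For $f\in\mathcal H$ and $F=(I-P)^{-1}f$, put
$$V(f)=\|f\|^2+2\langle f,Rf\rangle=\|F\|^2-\|PF\|^2.$$
Let $c$ and $\mu$ be the least constants such that, for all $f$,
$$\|Rf\|^2\le c\,V(f),\qquad\|\Pi Rf\|^2\le\mu V(f).$$

Since $Rf=PF$, we have $c=\lambda^2/(1-\lambda^2)$. When $\lambda<1$ we also have
$$P^*\Pi P\le\mu(I-P^*P),\qquad\|\Pi P\|^2\le\mu\le c.$$
So $c$ controls all memory, and $\mu$ controls the memory not carried by the current symbol.

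**Lemma 4 (Contraction).** Let $\lambda<1$, $c$ and $\mu$ denote the largest values of these coefficients among the inputs of a gate.

1. If $\|J_1\|^2\le\theta\le1$, then $c'\le\frac{1+\theta}2c$. In particular, every gate has $\lambda'\le\lambda$.
2. Suppose the gate is summation, and all input symbol probabilities are at most $\vartheta\le1$. Then
$$\mu'\le\big(1-(1-\vartheta)(1-\lambda^2)^2\big)\mu.$$

*Proof.* By (4), $V'(f)=V(J_1f)+V(J_2f)$, where $V$ on the right refers to the product chain. Suppose that
$$\langle J_ig,\mathbf RJ_if\rangle^2\le c_i\|J_ig\|^2V(J_if),\qquad i=1,2.$$
Then (4) and Cauchy–Schwarz give
$$\langle g,R'f\rangle^2\le\big(c_1\|J_1g\|^2+c_2\|J_2g\|^2\big)V'(f).\tag{5}$$

(1) We may take $c_1=c$. On the non-additive summands $\|\mathbf P\|\le\lambda^2$, so we may take $c_2=\lambda^4/(1-\lambda^4)\le c/2$. Now maximize (5) over unit vectors $g$, using $\|J_1g\|^2+\|J_2g\|^2=1$.

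(2) Let $g\in\mathcal K'$ be a unit vector. On $D$ the output symbol determines both input symbols. Thus $Jg$ has zero conditional mean given the pair of input symbols. It follows that $J_1g=g_1+g_2$ with $g_i\in\mathcal K_i$, and we may take $c_1=\mu$.

We have $E[g_1g_2;D]=0$ and $E[g_i^2;D]\le\vartheta\|g_i\|^2$. Hence
$$\|J_1g\|^2=\langle Jg,(g_1+g_2)1_D\rangle\le\sqrt\vartheta\,\|J_1g\|,$$
so that $\|J_1g\|^2\le\vartheta$.

The vector $J_2g\in\mathcal H_1\otimes\mathcal H_2$ lies in the range of the projection
$$Q=I-(I-\Pi_1)\otimes(I-\Pi_2)\le\Pi_1\otimes I+I\otimes\Pi_2.$$
With $A_i=P_i^*P_i$, we obtain
$$\mathbf P^*Q\mathbf P\le\mu\big[(I-A_1)\otimes A_2+A_1\otimes(I-A_2)\big].$$
The eigenvalues $x$ of $A_1$ and $y$ of $A_2$ lie in $[0,\lambda^2]$, where
$$x+y-2xy=(1-xy)-(1-x)(1-y)\le\big(1-(1-\lambda^2)^2\big)(1-xy).$$
Thus $\mathbf P^*Q\mathbf P\le c_2(I-\mathbf P^*\mathbf P)$ with $c_2=(1-(1-\lambda^2)^2)\mu$. Insert these constants in (5) and maximize over $g$. ∎

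**Lemma 5 (Additive Part of a Collision).** For the collision of a source with uniform symbol probabilities,
$$\|J_1\|^2\le\theta_k:=\frac{(k-2)!}{k^{k-2}}.$$
If $f$ is a centred function of the symbol, then $\langle J_1f,\mathbf RJ_1f\rangle=\theta_k\langle f,Rf\rangle$.

*Proof.* Here $\delta=k!/k^k$, so $\theta_k=\delta k/(k-1)$. Given $D$, the input symbols form a uniform permutation of $\Sigma$. Given the symbols, the states are independent.

Let $G=\sum_ig_i$ be additive, and put $f_i=(I-\Pi)g_i$. For $i\ne j$ we have $E[g_ig_j\mid D]=-\langle f_i,f_j\rangle/(k-1)$. Therefore
$$E[G^2\mid D]=\sum_i\|g_i\|^2+\frac{\sum_i\|f_i\|^2-\|\sum_if_i\|^2}{k-1}\le\frac k{k-1}\|G\|^2.$$
Since $\|J_1^*G\|^2\le\delta E[G^2\mid D]$, the first claim follows.

Conditioning $Jf$ on each input state in turn gives
$$J_1f=\sqrt\delta\,\Big(f,-\frac f{k-1},\dots,-\frac f{k-1}\Big),$$
which proves the second claim. ∎

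We have $\theta_2=1$, $\theta_3=1/3$ and $\theta_4=1/8$. This is why the binary alphabet is exceptional.

A PFSA often has $\lambda=1$, because its next state may retain information about its present state exactly. One collision removes this obstacle in the cases we need. Call a hidden model *admissible* if it is aperiodic and the model of its collision has $\lambda'<1$. By Lemma 4, every model with $\lambda<1$ is admissible.

**Lemma 6 (Admissible Automata).** A strongly connected PFSA with positive emission probabilities is admissible in each of the following cases:

1. It has a *reset word*, that is, a word sending all states to one state.
2. It is aperiodic and $k\ge3$.

*Proof.* A reset word implies aperiodicity. We first show that, from any states, all $k$ copies can reach a fixed state $q^*$ without producing an output. In case 1, let them all emit the reset word.

In case 2, fix a symbol $a$ and a state $q^*$ on a cycle labelled only by $a$. Choose $L$ such that $a^L$ fixes $q^*$ and every state can reach $q^*$ in exactly $L$ steps. Aperiodicity permits this. In phase $i=1,\dots,k$, let copy $i$ move to $q^*$ while the others emit $a^L$. At least two copies agree at every step, so there is no output.

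Now let the copies emit a fixed permutation of $\Sigma$. We conclude that the watched chain has a state $d^*$ that every state can reach in one step.

If $\|P'F\|=\|F\|$, then the conditional variance of $F(s_1')$ given $s_0'$ vanishes. Thus $F$ equals $F(d^*)$ on the successors of every state, and so is constant. In finite dimension this gives $\lambda'<1$. ∎

## VII. Convergence Rates

A subscript $n$ now refers to the hidden model of $\mathcal S^nX$. For admissible $X$, Lemma 4 gives $\lambda_n\le\lambda_1<1$ for all $n\ge1$. By symmetry, these models have uniform symbol probabilities. Implied constants may depend on $X$.

### A. Three or More Symbols

**Proposition 4 (Complete Annihilation).** Let $k\ge3$, and let $X$ have an admissible hidden model. Then
$$\bar d(\mathcal S^nX,W)=O(\theta_k^n).$$
For persistent sources the distance is of exact order $\theta_k^n$.

*Proof.* By Lemmas 4 and 5, $c_{n+1}\le\frac{1+\theta_k}2c_n$ for $n\ge1$. Hence $\sum_n\lambda_n<\infty$. Also $\lambda_n\le2\|R_n\|$, since $P=R(I-P)$. Equation (4) now gives
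$$\|R_{n+1}\|\le\theta_k\|R_n\|+\frac{\lambda_n^2}{1-\lambda_n^2}\le\Big(\theta_k+\frac{2\lambda_n}{1-\lambda_1^2}\Big)\|R_n\|.$$
By summability, $\|R_n\|$ and $\lambda_n$ are $O(\theta_k^n)$.

Couple $Z=\mathcal S^nX$ to $W$ one symbol at a time. The probability of a mismatch is
$$\frac12\sum_aE\big|\Pr(Z_1=a\mid Z_{\le0})-\tfrac1k\big|\le\frac12\sum_a\big\|P_n(1_{z=a}-\tfrac1k)\big\|\le\frac{\sqrt{k-1}}2\lambda_n.$$
This proves the upper bound.

For a persistent source, fix a nonconstant $f:\Sigma\to\mathbb R$ with zero sum. With $g=f$, the last term of (4) is nonnegative by Proposition 3. Lemma 5 therefore gives $\langle f,R_{n+1}f\rangle\ge\theta_k\langle f,R_nf\rangle$. Since $P_n\ge(1-\lambda_1)R_n$,
$$E[f(Z_0)f(Z_1)]\ge(1-\lambda_1)\,\theta_k^{n-1}\langle f,R_1f\rangle>0.$$
The left side is at most $4\|f\|_\infty^2\,\bar d(Z,W)$. ∎

### B. Two Symbols

The error in Proposition 2 came from hidden fluctuations of size $2^{-n/2}$. We now show that their observable effect is quadratic. It is governed by the covariance of past and future given the present:
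$$b=\frac12\sum_{a=\pm1}\ \sum_{s,t\ge1}\operatorname{Cov}(X_{-s},X_t\mid X_0=a).$$
The series converges absolutely for aperiodic hidden models.

**Proposition 5 (Sharp Rate & Leading Correction).** Let the binary source $X$ have an admissible hidden model, and let $\tau=\tau(X)$. Then $|\rho|<1$ and
$$\bar d(\mathcal S^nX,M_\tau)=O(2^{-n}).$$
This order is exact if $b\ne0$. For each fixed word $w_1\cdots w_L$, put $\psi_j=w_jw_{j+1}/(1+\rho w_jw_{j+1})$. Then
$$\frac{\Pr_{\mathcal S^nX}(w)}{\Pr_{M_\tau}(w)}=1+\frac{(1-\rho)^2b}{2^n}\Big(\sum_{j=2}^{L-1}\psi_{j-1}\psi_j-\sum_{j=1}^{L-1}\psi_j\Big)+o(2^{-n}).\tag{6}$$

*Proof.* **Step 1: a covariance that halves.** For a binary hidden model with mean $m$, write
$$R(z-m)=\kappa(z-m)+\eta,\qquad R^*(z-m)=\kappa(z-m)+\eta^*,$$
with $\eta,\eta^*\in\mathcal K$. The first function is a corrector, so $\kappa$ is the constant of Lemma 2.

For a collision of states $s,\tilde s$, the function $Jz=(z(s)-z(\tilde s))/(2\sqrt\delta)$ is additive. Lemma 3 and its adjoint give
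$$\eta'=\tfrac12\big(\eta(s)-\eta(\tilde s)\big),\qquad \eta^{*\prime}=\tfrac12\big(\eta^*(s)-\eta^*(\tilde s)\big).$$
In the original model, $b=\frac12\sum_aE[\eta\eta^*\mid z=a]$, by the Markov property and $R=\sum_{t\ge1}P^t$. Conditional independence of $s$ and $\tilde s$ then gives, for $n\ge1$ and $a=\pm1$,
$$\|\eta_n\|,\|\eta^*_n\|=O(2^{-n/2}),\qquad E[\eta_n\eta_n^*\mid z=a]=2^{-n}b.\tag{7}$$

**Step 2: the transition operator.** For $n\ge1$ we have $\mathcal H_n=\mathbb Rz\oplus\mathcal K_n$ and $\|z\|=1$. Dropping the index $n$, write
$$Pz=rz+v,\qquad P^*z=rz+u,\qquad H=\Pi P\Pi,$$
with $u,v\in\mathcal K$. A binary collision is a summation after relabelling one input. Lemma 4(2), with $\vartheta=1/2$, therefore gives $\|H\|^2\le\mu_n\to0$.

Take components in $P(z+Rz)=Rz$ and in the corresponding identity for $P^*$. Since $1/(1+\kappa)=1-\rho$, we find
$$r=\rho-(1-\rho)\langle u,\eta\rangle,\qquad v=(1-\rho)(I-H)\eta,\qquad u=(1-\rho)(I-H^*)\eta^*.$$
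Let $\epsilon_n=(1-\rho)^2b\,2^{-n}$, and let $I_a$ be multiplication by $1_{z=a}$. By (7), $\|u\|$ and $\|v\|$ are $O(2^{-n/2})$, and
$$r=\rho-\epsilon_n+o(2^{-n}),\qquad\langle u,I_av\rangle=\tfrac12\epsilon_n+o(2^{-n}).\tag{8}$$
As $|r|\le\lambda_1$, we have $|\rho|<1$. As $|r-\rho|\le4\bar d(\mathcal S^nX,M_\tau)$, the lower bound for $b\ne0$ follows.

**Step 3: word probabilities.** Work on the full $L^2$ space, with $\Pi1=0$. The probability of $w$ is
$$\langle1,I_{w_1}PI_{w_2}P\cdots PI_{w_L}1\rangle.$$
Each $I_a$ commutes with $\Pi$. Insert $I=(I-\Pi)+\Pi$ at each interior position and expand. A maximal run of $i$ factors $\Pi$ contributes a factor of norm at most $\|u\|\|v\|\|H\|^{i-1}$. So all terms containing two or more factors $\Pi$ are $o(2^{-n})$.

The term with no $\Pi$ is
$$\frac12\prod_{j=1}^{L-1}\frac{1+rw_jw_{j+1}}2.$$
A single $\Pi$ at position $j$ replaces the two transition factors adjacent to $j$ by $\frac12w_{j-1}w_{j+1}\langle u,I_{w_j}v\rangle$. Substituting (8) gives (6).

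**Step 4: the infinite past.** Let $Z=\mathcal S^nX$. Let $e\le1$ be the supremum of $\|\Pi E[g\mid s_0]\|$ over functions $g$ of $Z_{\le0}$ with $|g|\le1$.

Write $g=\sum_a1_{Z_0=a}\,g_a(Z_{\le-1})$ and $G_a=E[g_a\mid s_{-1}]$. Then
$$E[g\mid s_0]=\sum_aI_aP^*G_a,\qquad\Pi P^*G_a=\langle z,G_a\rangle u+H^*\Pi G_a.$$
Thus $e\le2(\|u\|+\|H\|e)$. Since $\|H\|\to0$, this gives $e=O(2^{-n/2})$.

Finally,
$$E[Z_1\mid Z_{\le0}]-\rho Z_0=(r-\rho)Z_0+E[v(s_0)\mid Z_{\le0}].$$
By duality, its $L^1$ norm is at most $|r-\rho|+e\|v\|=O(2^{-n})$. Lemma 1 gives the upper bound. ∎

## VIII. A Heavy-tailed Fixed Point

Proposition 2 rests on the law of large numbers for the corrector. Averages of Cauchy variables do not concentrate, which suggests a different kind of equilibrium. We show that one exists.

**Proposition 6 (Cauchy Fixed Point).** There is a zero-mean binary source with $\mathcal SX=X$ for which
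$$p(L):=\Pr(X_1=\dots=X_L=1\mid X_0=1)$$
is of exact order $1/L$. In particular, it is not a Markov chain. It satisfies $X_{t+1}+\xi_{t+1}=\xi_t$ for a jointly stationary process $\xi$ with finite moments of every order in $(0,1)$.

*Proof.* **A compact set of walks.** Let $\mathcal C_0$ be the set of laws of stationary real processes $(h_t)$ with the following properties:

- The increments $X_t=h_t-h_{t-1}$ are $\pm1$.
- The law is invariant under $h\mapsto-h$.
- The midpoint $h_0-X_0/2$ is standard Cauchy and independent of $X_0$.

These conditions fix the joint law of $(h_0,X_0)$. Hence $\mathcal C_0$ is convex, closed and tight, and so weakly compact.

Collide the increments of two independent realizations $h,\tilde h$, and put $h'_j=(h_{t_j}-\tilde h_{t_j})/2$. The increments of $h'$ form $\mathcal SX$. Its midpoint is half the difference of the two input midpoints, and so is standard Cauchy and independent of the output symbol. Thus collision maps $\mathcal C_0$ into itself.

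This map is weakly continuous. Indeed, the conditioning event is both open and closed and has probability $1/2$. The map on paths is continuous wherever the inputs disagree infinitely often in both directions, which holds almost surely given that event.

**Long runs persist.** For $x\ge3$, the Cauchy tail gives $\Pr(h_0>x/2)\le2/(\pi(x-1))\le1/x$. Hence, for all $N$ and $a=\pm1$,
$$\Pr(X_1+\dots+X_N>x\mid X_0=a)\le4/x.\tag{9}$$
Put $L_1=1$ and $L_{j+1}=2L_j+12j^2$, so that $L_j$ is of order $2^j$. Fix $j$, and set $N=L_{j+1}$, $x=12j^2$ and $\epsilon=4/x$. By (9), $p(N)\le\epsilon$.

Condition on $X_0=1$ and $\tilde X_0=-1$. The next $L_j$ outputs all equal $1$ on each of two events:

- $X_1=\dots=X_N=1$ and $\tilde X_1+\dots+\tilde X_N\le x$;
- $\tilde X_1=\dots=\tilde X_N=-1$ and $X_1+\dots+X_N\ge-x$.

Each event has probability at least $(1-\epsilon)p(N)$. Their intersection has probability $p(N)^2\le\epsilon p(N)$. The output therefore satisfies
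$$p'(L_j)\ge(2-j^{-2})\,p(L_{j+1}).$$
Choose $a_1>0$ and put $a_{j+1}=a_j/(2-j^{-2})$, so that $a_j$ is of order $a_12^{-j}$. Collision then preserves the compact convex set
$$\mathcal C=\{\text{laws in }\mathcal C_0\text{ with }p(L_j)\ge a_j\text{ for all }j\}.$$

**The set is nonempty.** Take the periodic walk that climbs from $-L_j$ to $L_j$ and descends again. Give it a uniform phase and an independent vertical shift uniform on $[-1/2,1/2]$. Its law is symmetric, its midpoint is uniform on $[-L_j,L_j]$ and independent of $X_0$, and it has $p(L_j)=1/2$.

Mix these walks with weights $2a_j$. Their combined midpoint density satisfies
$$\sum_j\frac{a_j}{L_j}1_{|y|\le L_j}\le\frac{Ca_1}{1+y^2}$$
for an absolute constant $C$. For small $a_1$ this is below the Cauchy density. Assign the remaining symmetric density to walks that alternate between $y-1/2$ and $y+1/2$, with a fair phase. The resulting mixture lies in $\mathcal C$.

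**The fixed point.** By the Schauder–Tychonoff theorem, a continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point. Take a fixed point in $\mathcal C$. Its increments satisfy $\mathcal SX=X$.

The definition of $\mathcal C$ and the monotonicity of $p$ give the lower bound of order $1/L$. The upper bound follows from (9). Finally, $\xi=-h$ has the stated properties. ∎

Thus the first moment in Proposition 2 and Corollary 1 cannot be replaced by any smaller moment.

## IX. Conclusion

The erasure rules of data smashing do not implement the group law on sources with memory, but their behaviour under iteration can be determined. On three or more symbols, positive aperiodic automata are annihilated in the limit, at a rate set by the alphabet alone. On two symbols, collisions conserve the integrated autocorrelation time of a regular source and erase everything else. The equilibrium is a two-state Markov chain, and it is white noise exactly when $\tau=1$.

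It remains open to classify the fixed points that are not regular, and to decide whether one of them is ergodic.
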